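# Means and Noise Levels on Latent Position Graphs: Consistency at Bounded Degree and the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a latent position graph of bounded average degree, the positions cannot be recovered. We show that one can nevertheless adjust for them. We estimate the mean label when the labeled nodes are selected according to their positions, and the covariance of the label noise. These quantities give the average treatment effect under latent confounding, the Bayes risk of regression on the positions, and the coefficient of a partially linear model. The kernel is arbitrary and unknown. If its integral operator is injective, a weighted sum over self-avoiding paths is consistent at every fixed positive degree. At degree $D$ and smoothness $r$ relative to the kernel, the minimax error over polynomially sparse graphs is of order $n^{-1/2}+(D\log^2(e+nD^{-2r}))^{-r}$. When $D\gg n^{1/(2r)}$, the estimator can be evaluated in polynomial time and is as efficient as if the positions were observed.

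# 1 Introduction

Consider a graph on $n$ nodes whose edges and labels $Y_i=f(X_i)+\epsilon_i$ are governed by hidden positions $X_i$. The Graphical Nadaraya-Watson estimator (GNW) predicts $f(X_i)$ by the mean label of the neighbours of $i$. Gjorgjevski [G23] proved that, with noisy labels, its variance is of order $1/D$ at expected degree $D\ge1$. He asked how it compares with spectral methods, and whether one gains by estimating the positions.

We study these questions when node regression is a step towards a statement about the population. The usual method plugs predictions into an estimating equation. Its consistency proof needs accurate predictions, hence $D\to\infty$. Its root-$n$ theory needs the product of two prediction errors to be $o(n^{-1/2})$, which for errors of order $D^{-1/2}$ means $D\gg\sqrt n$.

We show that neither requirement is intrinsic. We replace the average over neighbours by a signed sum over self-avoiding paths, called the **path estimator**. Each of its predictions may be extremely noisy. However, the predictions are almost unbiased, and their errors cancel when summed over the graph. A matching lower bound shows that no other method has a better rate, even one that knows the kernel.

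## 1.1 Functionals of the Regression Function

We consider two standard problems of semiparametric statistics [RLTV08].

**Problem I (the mean).** Node $i$ is labeled with an unknown probability $\pi(X_i)$. We want $\theta=\mathbb E Y$. If treatment is unconfounded given $X$, the average treatment effect is the difference of two such means.

**Problem II (the noise).** Every node has two labels $Y,Y'$, possibly equal. We want $\theta=\mathbb E\,\mathrm{Cov}(Y,Y'\mid X)$. For $Y=Y'$ this is the noise variance, the smallest prediction error available to someone who sees the positions. In the partially linear model $\mathbb E[Y\mid X,Y']=\beta Y'+h(X)$, the coefficient $\beta$ is a ratio of two such quantities.

## 1.2 Background on Adjusting for Latent Positions

Prediction on latent position graphs is studied in [G23, GKBD24]. For population quantities, Auerbach [A22] consistently estimates the partially linear coefficient on a dense graph. Other methods adjust for estimated positions or embeddings [VWB19, MS23, HFL25] and need them to become accurate. The paper [I25] treats sparse graphs in which linked nodes become asymptotically similar. Proximal methods [MGT18, ET24] can use neighbours' labels as proxies, under completeness or bridge assumptions on those proxies. These works give neither consistency for general injective kernels at bounded degree nor a minimax rate in terms of the degree.

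Several of our tools have precedents.

- Subgraph counts estimate moments of a sparse kernel in [BCL11], and self-avoiding paths are used for community detection in [M14, HS17].
- Kong and Valiant [KV18] use polynomial approximation to estimate the noise level of a linear model when prediction is impossible.
- Lower bounds by moment matching are classical [CL11], and expansions into walks by integration by parts come from statistical mechanics [BFS82].

The main work here is a variance bound valid for every kernel, and a moment matching argument for a whole labeled graph.

## 1.3 Framework and Notation

The node variables $z_i=(X_i,W_i,Y_i,Y_i')$ are i.i.d., and $X_i$ has law $\mu$ on a standard Borel space. Given these variables, the edges $A_{ij}$, $i<j$, are independent Bernoulli variables with means $k(X_i,X_j)$, where $k$ is symmetric. The indicator $W_i$ says whether node $i$ is labeled. It is independent of $Y_i$ given $X_i$, with conditional mean $\pi(X_i)$.

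In Problem I we observe $A$ and $(W_i,W_iY_i)_i$. In Problem II, $W_i=1$ and we observe $A$ and $(Y_i,Y_i')_i$. The model may depend on $n$.

**Assumption 1.** The labels are bounded by $B$ in absolute value, and $\pi\ge1/B$. For some $\alpha\le1$ and $1\le D\le n$,
$$k\le\alpha,\qquad n\int k(x,x')\,\mu(dx')\le D\quad\text{for all }x.$$

To treat both problems together, put $V=1$ in Problem I and $V=Y'$ in Problem II. Define
$$f_1=\mathbb E[V\mid X]/\pi,\quad f_2=f=\mathbb E[Y\mid X],\quad \zeta=V-Wf_1(X),\quad \epsilon=Y-f(X).$$
Thus $f_1=1/\pi$ in Problem I. We have $\theta=\mathbb E\Gamma$, where
$$\Gamma=Y-\zeta\epsilon=f(X)+\frac{W\epsilon}{\pi(X)}\quad\text{(Problem I)},\qquad \Gamma=\zeta\epsilon\quad\text{(Problem II)}.$$
When the positions are observed, $\Gamma-\theta$ is the efficient influence function [RLTV08].

The inner product and norm of $L^2(\pi\mu)$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The population version of aggregation over labeled neighbours is
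$$Tg(x)=\frac nD\int k(x,x')g(x')\pi(x')\,\mu(dx').$$
It is a self-adjoint contraction on $L^2(\pi\mu)$ and a contraction for the supremum norm.

The latent space has no metric, so we measure smoothness by $T$. Write $r=m+s$ with $m\ge0$ an integer and $0<s\le1$, taking $m=s=0$ if $r=0$. Let $\mathcal F(r)$ consist of the functions $T^mg$ such that $\|g\|_\infty\le B$ and
$$\inf_v\big(\|g-Tv\|^2+\delta^2\|v\|^2\big)=\|\delta(T^2+\delta^2)^{-1/2}g\|^2\le B^2\delta^{2s}\qquad(1/n\le\delta\le1).\tag{1}$$

This is a source condition of the kind used for kernel ridge regression. Up to the value of $B$:

- $\mathcal F(0)$ contains all bounded functions.
- For a positive semidefinite kernel, $\mathcal F(1/2)$ contains the bounded elements of the reproducing kernel Hilbert space of $nk/D$.
- For integer $r$, $\mathcal F(r)$ contains $T^rg$ for every bounded $g$.

**Assumption 2.** $f_1\in\mathcal F(r_1)$ and $f_2\in\mathcal F(r_2)$, where $r_1,r_2\ge0$.

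From now on $r=(r_1+r_2)/2$ and $r_0=\min(r_1,r_2,1)$. Constants $c,C$ may depend on $B,r_1,r_2$, but not on $n,D,\alpha$ or the model. We take $n$ sufficiently large.

## 1.4 Outline

**Chapter 2** defines the path estimator, computes its expectation and bounds its variance.

**Chapter 3** contains the main results. Theorem 3.2 gives consistency at bounded degree without a smoothness assumption. Theorems 3.3 and 3.5 show that, for any fixed $\kappa>0$, sufficiently large $B$, and $n^{\kappa}D/n\le\alpha\le n^{-\kappa}$,
$$\inf_{\hat\theta}\ \sup\ \mathbb E|\hat\theta-\theta|\ \asymp\ \frac1{\sqrt n}+\Big(\frac1{D\log^2(e+nD^{-2r})}\Big)^{r}.\tag{2}$$
The supremum is over all models satisfying Assumptions 1 and 2. When $D\ge\log^2n$, the condition $\alpha\ge n^\kappa D/n$ can be relaxed to $\alpha\ge D/n$.

In this range, and for $r>0$, the rate is $(\log n)^{-2r}$ at bounded degree, and it is $n^{-1/2}$ exactly when $D\gtrsim n^{1/(2r)}$. For $r>1$ this threshold is below $\sqrt n$. Theorem 3.4 gives efficiency above the threshold, and Proposition 3.9 concerns computation.

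# 2 Statistical properties of the path estimator

## 2.1 Definition and Expectation

Fix an even $C^\infty$ probability density supported in $[-1,1]$, and let $\varphi(\lambda)=\sum_l\varphi_l\lambda^l$ be its Fourier transform. Then $\varphi$ is a real Schwartz function, $\varphi_0=1$ and $|\varphi_l|\le1/l!$. For a tuning parameter $\delta\in[1/n,1]$, set
$$\tau=\frac1{\delta\sqrt D},\qquad H=\frac T\delta,\qquad \bar n=n-n^{2/3},\qquad t=\frac n{\bar nD\delta}\le\frac{2\tau}{\sqrt D}.$$

Draw an independent $N\sim\mathrm{Poisson}(\bar n)$ and keep the first $N$ nodes. Define
$$\hat f_i=-\sum_{l\ge1}\varphi_lt^l\sum_{i_1,\dots,i_l}\Big(\prod_{j=1}^lA_{i_{j-1}i_j}W_{i_j}\Big)Y_{i_l},\tag{3}$$
where $i_0=i$ and the indices $i_0,\dots,i_l\le N$ are distinct. The estimators are
$$\hat\theta=\frac1N\sum_{i\le N}\hat f_i\quad\text{(Problem I)},\qquad \hat\theta=\frac1N\sum_{i\le N}Y_i'(Y_i-\hat f_i)\quad\text{(Problem II)},$$
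projected onto $[-2B^2,2B^2]$. We set $\hat\theta=0$ if $N\notin[n/2,n]$, an event of probability at most $e^{-cn^{1/3}}$.

For the analysis, extend the sample to an infinite sequence. Then $(z_i)_{i\le N}$ is a Poisson process with intensity $\nu=\bar n\,\mathrm{Law}(z_1)$. Both estimators are controlled by
$$Q=\sum_{i\le N}V_i(Y_i-\hat f_i).$$
We use two facts from [LP17, Chapters 4 and 12]: the multivariate Mecke formula, and the bound $\mathbb E|I_q(G)|^2\le q!\int|G|^2d\nu^q$ for a Wiener-Itô integral of order $q$.

**Lemma 2.1.** $\mathbb EQ=\bar n\big(\mathbb E[\zeta\epsilon]+\langle f_1,\varphi(H)f_2\rangle\big)$.

*Proof.* By the Mecke formula, paths of length $l\ge1$ contribute $\bar n\varphi_l\langle f_1,H^lf_2\rangle$. The remaining term is $\bar n\mathbb E[VY]=\bar n(\langle f_1,f_2\rangle+\mathbb E[\zeta\epsilon])$. The series converges absolutely because $|\varphi_l|\le1/l!$. ∎

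## 2.2 Variance Bounds

Bounding each path length separately costs a factor $e^{C/\delta}$. We need the exponent to depend only on $\tau=1/(\delta\sqrt D)$, so we must retain the cancellations between different lengths.

### 2.2.1 Decoupling along a path

Let $\xi_{ij}=A_{ij}-k(X_i,X_j)$. For $p\ge1$ and $E\subseteq\{1,\dots,p-1\}$, call the indices $j$ and $j+1$ *touched* if $j\in E$. For a bounded function $G$ of $p$ node variables, let $\mathcal J_{p,E}(G)$ be the sum of
$$G(z_1,\dots,z_p)\prod_{j\in E}\xi_{z_jz_{j+1}}$$
over distinct points of the process, with every untouched variable compensated. This means that the sum over such a variable is replaced by that sum minus the integral against $\nu$. Each $\mathcal J_{p,E}(G)$ is centered.

**Lemma 2.2.** With $b=p-|E|$,
$$\mathbb E|\mathcal J_{p,E}(G)|^2\le2^b\,b!\int|G|^2\prod_{j\in E}k(x_j,x_{j+1})\,d\nu^p.$$

*Proof.* Suppose that the edges in $E$ form $b'$ disjoint paths. There are then $b-b'$ untouched variables. Given the points, products of $\xi$ over different edge sets are orthogonal, and $\xi_{ij}$ has variance at most $k(X_i,X_j)$. One edge set arises from at most $2^{b'}b'!$ assignments of the touched variables.

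Apply Cauchy-Schwarz to these assignments, and then the Mecke formula to the touched variables. What remains is the second moment of a Wiener-Itô integral of order $b-b'$. Finally, $b'!\,(b-b')!\le b!$. ∎

For a smooth function $u$, put $\tilde u(\lambda)=(u(\lambda)-u(0))/\lambda$. For bounded $h$, we use the pointwise version $u(H)h=u(0)h+H\tilde u(H)h$. Since $\|k(x,\cdot)\|^2\le\alpha D/n$, Cauchy-Schwarz gives
$$\|u(H)h\|_\infty\le|u(0)|\,\|h\|_\infty+\tau\sqrt{\alpha n}\,\|\tilde u(H)h\|.\tag{4}$$
Consequently, for fixed arguments, each of the following is a compactly supported distribution acting on $u$:
$$L_u(z)=W\,(u(H)f_1)(x)+u(0)\zeta,\qquad R_u(z)=(u(H)f_2)(x)+u(0)\epsilon,$$
$$k_u(x,x')=\big(u(H)k(x,\cdot)\big)(x').$$

Let $\psi(\lambda)=\lambda\varphi(\lambda)$, and write $\psi[\lambda_0,\dots,\lambda_p]$ for its divided difference. Let $G_{p,E}(z_1,\dots,z_p)$ be the value on this smooth function of the tensor product distribution
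$$u_0\otimes\dots\otimes u_p\longmapsto L_{u_0}(z_1)R_{u_p}(z_p)\prod_{j=2}^pW_j\prod_{j\in E}u_j(0)\prod_{j\in\{1,\dots,p-1\}\setminus E}k_{u_j}(x_j,x_{j+1}).\tag{5}$$

**Lemma 2.3.** $Q-\mathbb EQ=\sum_{p\ge1}\sum_Et^{p-1}\mathcal J_{p,E}(G_{p,E})$.

*Proof.* Write every edge of a path as $k+\xi$. At each vertex not incident to a $\xi$-edge, split the sum into its compensated part and its integral. Call the integrated vertices *passive* and all others *active*. The terms without active vertices add up to $\mathbb EQ$.

Fix $p\ge1$ active vertices and the set $E$ of $\xi$-edges between them. Let $l_0,\dots,l_p$ be the numbers of passive vertices before, between and after the active ones. Then $l_j=0$ for $j\in E$, and the path has length $p-1+\sum_jl_j$. Each passive vertex, together with one factor $t$, applies $H$ once. The resulting integrand is therefore (5) with $u_j(\lambda)=\lambda^{l_j}$. Now use
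$$\sum_{l_0,\dots,l_p\ge0}\varphi_{p-1+l_0+\dots+l_p}\lambda_0^{l_0}\cdots\lambda_p^{l_p}=\psi[\lambda_0,\dots,\lambda_p].$$
This series converges locally uniformly with all its derivatives. The rearrangement is valid because the terms of length $l$ have total $L^1$ norm at most $Cn(CtD)^l/l!$. ∎

### 2.2.2 Upper bounds

Let $m_*=\lfloor\max(r_1,r_2)\rfloor+1$, and let $\mathcal U$ consist of the functions
$$(\lambda-\mathrm i)^{-j}\quad(1\le j\le m_*),\qquad e^{\mathrm is\lambda}(\lambda-\mathrm i)^{-m_*}\quad(|s|\le1).$$

**Lemma 2.4.** The function $\psi[\lambda_0,\dots,\lambda_p]$ is an integral of products
$$u_0(\lambda_0)\,e^{\mathrm is_1\lambda_1}\cdots e^{\mathrm is_{p-1}\lambda_{p-1}}\,u_p(\lambda_p),\qquad u_0,u_p\in\mathcal U,\quad s_j\in[-1,1],$$
against a complex measure of total variation at most $Cp^2/p!$.

*Proof.* For an entire function $w$, put $w_j=(\lambda-\mathrm i)^jw$. Iterating the Leibniz rule gives
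$$w[\lambda_0,\dots,\lambda_p]=\frac{w_{m_*}[\lambda_0,\dots,\lambda_p]}{(\lambda_0-\mathrm i)^{m_*}}-\sum_{j=0}^{m_*-1}\frac{w_j[\lambda_1,\dots,\lambda_p]}{(\lambda_0-\mathrm i)^{j+1}},$$
where a divided difference with no arguments is zero. Apply this to $\psi$ at $\lambda_0$, and then to each resulting term at $\lambda_p$. We obtain a bounded number of divided differences, of orders $q\ge\max(p-2,0)$, of fixed polynomial multiples of $\varphi$.

Each such multiple has the form $w(\lambda)=\int_{-1}^1e^{\mathrm is\lambda}\hat w(s)\,ds$ with $\hat w$ integrable. By the Hermite-Genocchi formula, its divided difference of order $q$ equals
$$\int_{-1}^1(\mathrm is)^q\hat w(s)\int e^{\mathrm is\sum_j\beta_j\lambda_j}\,d\beta\,ds,$$
where $\beta$ ranges over the probability simplex, of volume $1/q!\le p^2/p!$. ∎

**Lemma 2.5.** For $j=1,2$ and $u\in\mathcal U$, we can write $u(H)f_j=f_j'+f_j''$ with
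$$\|f_j'\|_\infty\le C\delta,\qquad\|f_j''\|\le C\delta^{r_j},\qquad\|f_j''\|_\infty\le C\big(1+\tau\sqrt{\alpha n}\,\delta^{r_j}\big).$$

*Proof.* Write $r_j=m+s$ and $f_j=\delta^mH^mg$. Condition (1) says that $\|(H-\mathrm i)^{-1}g\|\le B\delta^s$.

Decompose $\lambda^mu(\lambda)=P(\lambda)+v(\lambda)$, where $P$ is a polynomial of degree less than $m$ with bounded coefficients, and $|v|+|\tilde v|\le C/|\lambda-\mathrm i|$ on $\mathbb R$. For rational $u$ this is Euclidean division. For the other members of $\mathcal U$, take $P=0$ and use $m_*>m$.

Set $f_j'=\delta^mP(H)g$ and $f_j''=\delta^mv(H)g$. The three bounds follow respectively from $\|H^lg\|_\infty\le B\delta^{-l}$, the spectral theorem, and (4). ∎

**Theorem 2.6 (Variance bound).** Under Assumptions 1 and 2,
$$\frac1n\,\mathrm{Var}\Big(Q-\sum_{i\le N}\zeta_i\epsilon_i\Big)^{1/2}\le Ce^{C(\tau+\alpha\tau^2)}\Big(\frac{\tau+\delta^{r_0}}{\sqrt n}+\tau\sqrt\alpha\,\delta^{2r}\Big)=:\mathcal V(\delta).$$

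*Proof.* Insert Lemma 2.4 into (5). For $u(\lambda)=e^{\mathrm is\lambda}$, the operator $u(H)$ is unitary, and $k_u$ is symmetric by its power series. Hence
$$\int|k_u(x,x')|^2\,\nu(dz')\le B\alpha D,\qquad\int k(x,x')\,\nu(dz')\le D.$$
Consider a product (5) with end functions $L$ and $R$. Bound one end by its supremum and integrate the variables successively from that end. The square root of the integral in Lemma 2.2 is then at most
$$D^{(p-1)/2}(B\alpha)^{(b-1)/2}\,[L,R],$$
where
$$[L,R]=\min\big(\|L\|_\infty\|R\|_{L^2(\nu)},\ \|L\|_{L^2(\nu)}\|R\|_\infty\big).$$

By Lemma 2.5, split the two ends as
$$L_{u_0}=u_0(0)\zeta+Wf_1'+Wf_1'',\qquad R_{u_p}=u_p(0)\epsilon+f_2'+f_2'',$$
and treat the nine pairs separately. We have
$$[\zeta,\epsilon]\le C\sqrt n,\qquad [Wf_1'',f_2'']\le C\sqrt n\,\delta^{r_2}+Cn\tau\sqrt\alpha\,\delta^{2r}.$$
Each of the seven other pairs gives at most $C\sqrt n\,\delta^{r_0}$.

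For $p=1$, the pair $(\zeta,\epsilon)$ has total coefficient $\psi[0,0]=1$. It contributes exactly $\sum_i\zeta_i\epsilon_i-\bar n\mathbb E[\zeta\epsilon]$, which is the term subtracted in the statement, up to its mean.

We sum all other terms by Minkowski's inequality. Since $2^bb!\le2(2p)^{b-1}$, the total weight at level $p$ is at most
$$\rho_p=C\,\frac{p^2}{p!}\,(2\tau)^{p-1}\big(1+\sqrt{2B\alpha p}\big)^{p-1}.$$
The inequalities $p^{p/2}\le e^{p/2}\sqrt{p!}$ and $\sum_jy^j/\sqrt{j!}\le\sqrt2\,e^{y^2}$ give
$$\sum_{p\ge1}\rho_p\le Ce^{C(\tau+\alpha\tau^2)},\qquad\sum_{p\ge2}\rho_p\le C\tau e^{C(\tau+\alpha\tau^2)}.$$
Use the second bound for the pair $(\zeta,\epsilon)$ and the first for the other pairs. ∎

# 3 Bias and Risk of the path estimator

## 3.1 Uniform bound on the Bias

**Lemma 3.1.** Under Assumptions 1 and 2, $|\langle f_1,\varphi(H)f_2\rangle|\le C\delta^{2r}$.

*Proof.* Write $f_j=\delta^{m_j}H^{m_j}g_j$ with $\|(H^2+1)^{-1/2}g_j\|\le B\delta^{s_j}$. The claim follows because $\lambda^{m_1+m_2}(\lambda^2+1)\varphi(\lambda)$ is bounded. ∎

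Let $\bar\Gamma=n^{-1}\sum_{i\le n}\Gamma_i$. When $n/2\le N\le n$, the estimator before projection equals
$$\frac1N\sum_{i\le N}\Gamma_i\ \mp\ \frac1N\Big(Q-\sum_{i\le N}\zeta_i\epsilon_i\Big),$$
with the minus sign in Problem I. Given $N$, the first term differs from $\bar\Gamma$ by a centered variable of variance $(1/N-1/n)\mathrm{Var}\,\Gamma$. Since $\Gamma$ is bounded and $|\theta|\le B^2$, the average $\bar\Gamma$ leaves $[-2B^2,2B^2]$ with exponentially small probability. Lemma 2.1 and Theorem 2.6 therefore give
$$\mathbb E|\hat\theta-\bar\Gamma|\le C\big(|\langle f_1,\varphi(H)f_2\rangle|+\mathcal V(\delta)+n^{-2/3}\big),\qquad\mathbb E|\bar\Gamma-\theta|\le Cn^{-1/2}.\tag{6}$$

## 3.2 Upper bounds on the risk

**Theorem 3.2 (Consistency at every degree).** Fix a law of the node variables with bounded labels and $\pi$ bounded below, and a symmetric kernel $K_0$ with values in $[0,1]$. Let $k=(D_n/n)K_0$, where $1\le D_n\le n$ is arbitrary. Suppose that $f_1$ or $f_2$ is orthogonal to $\ker T$, as is the case whenever $T$ is injective. With $\delta=(\log n)^{-1/2}$,
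$$\mathbb E|\hat\theta-\theta|\longrightarrow0.$$

*Proof.* Assumption 2 holds with $r_1=r_2=0$, and we may take $\alpha=D_n/n$. Then $\tau\le\sqrt{\log n}$ and $\tau\sqrt\alpha=\sqrt{(\log n)/n}$, so $\mathcal V(\delta)\to0$. The operator $T$ does not depend on $n$. By the spectral theorem, $\varphi(T/\delta)$ converges strongly to the projection onto $\ker T$. Apply (6). ∎

Since $K_0$ may be small, the theorem includes subcritical graphs. Injectivity holds for Gaussian and Laplace kernels on $\mathbb R^d$ with any $\mu$. It also holds for every nonzero compactly supported convolution kernel when $\mu$ has an everywhere positive density, because the Fourier transform of such a kernel vanishes only on a null set. The bandwidth is fixed in these examples, so neighbours do not become close. Some condition is necessary, since a constant kernel reveals nothing about the positions.

**Theorem 3.3 (Risk bound).** Suppose that Assumptions 1 and 2 hold. Let
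$$\ell=\log\big(e+\min(nD^{-2r},1/\alpha)\big),$$
and choose $\delta$ so that $\tau=\max(1,c\ell)$, with $c$ sufficiently small. Then
$$\mathbb E|\hat\theta-\theta|\le C\big(n^{-1/2}+(D\ell^2)^{-r}\big).$$

*Proof.* We have $\delta\in[1/n,1]$, $\delta^{2r}\le C(D\ell^2)^{-r}$ and $\alpha\tau^2\le C$. For small $c$, also $(1+\tau)e^{C\tau}\le C'e^{\ell/4}$. Since $\sqrt\alpha\,e^{\ell/4}\le C$, it follows that
$$\mathcal V(\delta)\le C(e^{\ell/4}n^{-1/2}+\delta^{2r}).$$
Put $y=nD^{-2r}$. If $y\le1$, then $e^{\ell/4}\le C$. Otherwise,
$$e^{\ell/4}n^{-1/2}\le CD^{-r}y^{-1/4}\le C(D\ell^2)^{-r}.$$
Conclude with Lemma 3.1 and (6). ∎

When $\alpha\le n^{-\kappa}$, we have $\ell\asymp\log(e+nD^{-2r})$. This proves the upper bound in (2).

**Theorem 3.4 (Efficiency).** Suppose that Assumptions 1 and 2 hold with $r_1,r_2>0$ and any $\alpha\le1$, and that $D/n^{1/(2r)}\to\infty$. Choose $D^{-1/2}\ll\delta\ll n^{-1/(4r)}$. Then, uniformly over the model,
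$$\sqrt n\ \mathbb E\Big|\hat\theta-\frac1n\sum_{i\le n}\Gamma_i\Big|\longrightarrow0.$$
In particular, if $\mathrm{Var}\,\Gamma\to\sigma_*^2$, then $\sqrt n(\hat\theta-\theta)$ converges in law to $\mathcal N(0,\sigma_*^2)$.

*Proof.* Here $\tau\to0$, $\delta^{r_0}\to0$ and $\delta^{2r}=o(n^{-1/2})$. Apply Lemma 3.1, (6) and the central limit theorem for bounded variables. ∎

## 3.3 Lower bounds

**Theorem 3.5 (Minimax lower bound).** Fix $\kappa\in(0,1)$, $r_1,r_2\ge0$ and $B\ge B_0(r_1,r_2)$. Let $1\le D\le n^{1-\kappa}$. Suppose either that $\alpha\ge n^\kappa D/n$, or that $D\ge\log^2n$ and $\alpha\ge D/n$. In both problems,
$$\inf_{\hat\theta}\sup\mathbb E|\hat\theta-\theta|\ge c\Big(n^{-1/2}+\big(D\log^2(e+nD^{-2r})\big)^{-r}\Big),$$
where the supremum is over Assumptions 1 and 2, and $c$ also depends on $\kappa$. The bound holds even if the kernel is known. For $r_1=r_2$, it also holds in Problem II with $Y=Y'$.

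We construct a curve of models along which $\theta$ changes while the law of the observations hardly moves. For a small constant $c_0$, set
$$K=\lceil\log(e+nD^{-2r})\rceil,\qquad\lambda_*=\frac{c_0}{\sqrt D},\qquad\delta_*=\frac{\lambda_*}{4K}.$$

**Lemma 3.6.** There are at most $K+2$ points $\lambda_l$ with $\delta_*\le|\lambda_l|\le\lambda_*$, and real weights $w_l$, such that
$$\sum_l|w_l|\le2,\qquad\sum_lw_l=1,\qquad\sum_lw_l\lambda_l^j=0\quad(1\le j\le K).$$

*Proof.* Let $P$ be a polynomial of degree at most $K$, with supremum norm $S$ on $[-\lambda_*,\lambda_*]$. Bernstein's inequality gives $|P'|\le2KS/\lambda_*$ on $[-\delta_*,\delta_*]$. Hence $S\le\sup_{\delta_*\le|\lambda|\le\lambda_*}|P|+S/2$, so $|P(0)|$ is at most twice this supremum.

By separation, the functional $P\mapsto P(0)$ lies in the convex hull of the functionals $P\mapsto\pm2P(\lambda)$ with $\delta_*\le|\lambda|\le\lambda_*$. Apply Carathéodory's theorem. ∎

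**The kernel.** Let $\Lambda$ be the diagonal matrix containing two copies of the list $(\lambda_l)$. Its dimension is $q\le3\log n$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^q$. The Mehler kernel $M(x,\cdot)$ is the density of $\mathcal N(\Lambda x,I-\Lambda^2)$ with respect to $\gamma$. It is symmetric, and direct calculation gives
$$\nabla_x\log M(x,x')=\Lambda(I-\Lambda^2)^{-1}(x'-\Lambda x),\tag{7}$$
$$\iint M^4\,d\gamma\,d\gamma=\det(I-\Lambda^2)^{-3/2}\det(I-9\Lambda^2)^{-1/2}\le n.$$

Choose $R=C\sqrt{\log n}$ such that $\gamma(|x|>R)\le n^{-100}$. Let $\tilde M=M$ when both arguments have norm at most $R+1$, and $\tilde M=1$ otherwise. By Cauchy-Schwarz, the corresponding operators on $L^2(\gamma)$ satisfy
$$\|\tilde{\mathcal M}-\mathcal M\|_{\mathrm{op}}\le n^{-20}.\tag{8}$$
Also, $\tilde{\mathcal M}1\le1+n^{-100}$. Take
$$k=\frac D{8n}\tilde M.$$
We have $\tilde M\le e^{C\lambda_*\log n}$. For small $c_0$ this is at most $n^{\kappa/2}$, and it is at most $2$ if $D\ge\log^2n$. Hence $k\le\min(\alpha,n^{-\kappa/2})$. The degree condition in Assumption 1 holds for every $\mu\le2\gamma$.

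**The labels.** For $0\le\vartheta\le\pi/2$, define vectors with one block for each copy of the list:
$$a=\tfrac12\delta_*^{r_1}\big(\sqrt{|w_l|}\ ;\ 0\big),\qquad b=\tfrac12\delta_*^{r_2}\big(\sin\vartheta\,\mathrm{sgn}(w_l)\sqrt{|w_l|}\ ;\ \cos\vartheta\sqrt{|w_l|}\big).$$
With $v=db/d\vartheta$, Lemma 3.6 gives
$$v^\top\Lambda^jb=0\ \ (j\ge0),\qquad v^\top\Lambda^ja=0\ \ (1\le j\le K),\qquad a\cdot b=\tfrac14\delta_*^{2r}\sin\vartheta.\tag{9}$$

The position $x$ and the observed mark $y$ of a node have joint law
$$\gamma(dx)\,p_0(y)\big(1+c_1(y)\sin(a\cdot x)+c_2(y)\sin(b\cdot x)\big).\tag{10}$$

- In Problem I, the mark "unlabeled" has $(p_0,c_1,c_2)=(\frac12,\frac14,0)$. The labels $y=\pm1$ have $(p_0,c_1,c_2)=(\frac14,0,\frac y4)$. Thus $\pi\mu=\gamma/2$ and $f_1=2+\frac14\sin(a\cdot x)$.
- In Problem II, the mark $(Y',Y)\in\{\pm1\}^2$ has $(p_0,c_1,c_2)=(\frac14,\frac{Y'}4,\frac Y4)$. Thus $\mu=\gamma$ and $f_1=\frac14\sin(a\cdot x)$.

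In both cases $f_2=\frac14\sin(b\cdot x)$. The target $\theta$ is $1/32$ (Problem I) or $-1/16$ (Problem II) times
$$\int\sin(a\cdot x)\sin(b\cdot x)\,d\gamma=e^{-(|a|^2+|b|^2)/2}\sinh(a\cdot b).\tag{11}$$
It therefore changes by at least $c\delta_*^{2r}$ along the curve. Let $P_\vartheta$ be the law of the graph and the marks.

We consider non-backtracking walks $\omega=(i_0,\dots,i_j)$ in the complete graph on the $n$ nodes, and write $|\omega|=j$. Put
$$\Xi_\omega=\prod_e\frac{A_e-k_e}{1-k_e},$$
where the product is over the *distinct* edges of $\omega$, and $k_e$ is the conditional probability of $e$. Let $J=\lfloor(\kappa/4)\log n\rfloor$.

**Lemma 3.7.** If $1\le j\le J$ and the coefficients $c_\omega$ are functions of the node variables with $|c_\omega|\le1$, then
$$\mathbb E\Big(\sum_{|\omega|=j}c_\omega\Xi_\omega\Big)^2\le n(CD)^j.$$

*Proof.* Given the node variables, products over different edge sets $F$ are orthogonal, with second moments at most $\prod_{e\in F}2k_e$.

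Suppose that the edge set $F$ of a walk has $h+1$ vertices and $h+g$ edges. Only the two endpoints can have degree one, and the degrees satisfy $\sum(\deg-2)=2g-2$. So all degrees are at most $2g+2\le2^{g+1}$, and at most $(j+1)2^{(g+1)j}$ walks have edge set $F$.

To enumerate these sets, choose a spanning tree and then $g$ further edges. There are at most $4^h$ rooted plane trees with $h$ edges. For each, integrating the leaves successively bounds the expected total weight of its embeddings by $n(2D)^h$. Each further edge contributes at most $(j+1)^2n^{-\kappa/2}$. The second moment is thus at most
$$n(j+1)^24^j\sum_{h\le j}(8D)^h\sum_{g\ge0}\big(4^j(j+1)^2n^{-\kappa/2}\big)^g.$$
The last sum is at most $2$, since $4^J\le n^{0.35\kappa}$. ∎

**Lemma 3.8.** For sufficiently small $c_0$, $\mathrm{TV}(P_0,P_{\pi/2})\le1/4$.

*Proof.* Write the joint density of positions, marks and edges as $p=\Phi F$, where $\Phi$ is the standard Gaussian density of $(x_1,\dots,x_n)$. Regard $F$ as a function of the separate variables
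$$\sigma_i=a\cdot x_i,\qquad\eta_i=b\cdot x_i,\qquad s_e=\log k_e.$$
Each edge factor is affine in $e^{s_e}$, so $\partial_{s_e}^2F=\partial_{s_e}F$. Each node factor in (10) is additive in its two variables, so $\partial_{\sigma_i}\partial_{\eta_i}F=0$.

For a walk $\omega=(i_0,\dots,i_j)$, let $\partial_\omega=\partial_{\eta_{i_0}}\prod_e\partial_{s_e}$, the product being over its edges. Both $\partial_\omega F/F$ and $\partial_{\sigma_{i_j}}\partial_\omega F/F$ have the form $c_\omega\Xi_\omega$ of Lemma 3.7. Define
$$\Delta_\omega=x_{i_0}\quad(j=0),\qquad\Delta_\omega=(I-\Lambda^2)^{-1}(x_{i_j}-\Lambda x_{i_{j-1}})\quad(j\ge1).$$

Work in the region where all $|x_i|<R+1$. For $u\in\mathbb R^q$ and $i=i_j$, the chain rule and (7) give
$$\mathrm{div}_{x_i}(u\,\Phi\,\partial_\omega F)=\Phi\Big[-(u\cdot\Delta_\omega)\partial_\omega+(u\cdot a)\partial_{\sigma_i}\partial_\omega+(u\cdot b)\partial_{\eta_i}\partial_\omega+\sum_{\omega'}(\Lambda u\cdot\Delta_{\omega'})\partial_{\omega'}\Big]F.\tag{12}$$
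Here $\omega'$ ranges over the one-step non-backtracking extensions of $\omega$. The backtracking step repeats a derivative $\partial_{s_e}$, so it leaves $\partial_\omega F$ unchanged. It combines with the derivative of $\Phi$ through
$$-x_i+\Lambda(I-\Lambda^2)^{-1}(x_{i_{j-1}}-\Lambda x_i)=-\Delta_\omega.$$

Set
$$S_j=\sum_{|\omega|=j}(v^\top\Lambda^j\Delta_\omega)\frac{\partial_\omega F}F,\qquad S_j'=\sum_{|\omega|=j}\frac{\partial_{\sigma_{i_j}}\partial_\omega F}F.$$
Then $\partial_\vartheta p=pS_0$ and $S_0'=0$. Take $u=\Lambda^jv$ in (12), and sum over all walks of lengths $j<J$. The terms $S_j$ telescope, and (9) leaves
$$\partial_\vartheta p=p\Big(S_J+\sum_{K<j<J}(v^\top\Lambda^ja)S_j'\Big)-\mathrm{div}(pU).\tag{13}$$
The component $U_i$ is the sum of $\Lambda^{|\omega|}v\,\partial_\omega F/F$ over the walks of length less than $J$ that end at $i$.

Choose a smooth product cutoff $\chi$ of the positions, with values in $[0,1]$ and $|\nabla_{x_i}\chi|\le C$. Let it equal $1$ when all $|x_i|\le R$, and $0$ when some $|x_i|\ge R+\frac12$. Multiply (13) by $\chi$, integrate by parts in the positions, and sum absolute values over the observations. This gives
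$$\|\partial_\vartheta P_\vartheta\|_1\le\mathbb E|(1-\chi)S_0|+\mathbb E|\nabla\chi\cdot U|+\mathbb E|\chi S_J|+\sum_{K<j<J}|v^\top\Lambda^ja|\,\mathbb E|\chi S_j'|.$$

The first two variables vanish outside an event of probability at most $2n^{-99}$. Their second moments are $O(n^2)$, by Lemma 3.7 for the walks of positive length. Their expectations therefore tend to zero.

By Lemma 3.7, the third term is at most $C\sqrt{n\log n}\,(Cc_0)^J$, which tends to zero for small $c_0$.

Finally, $|v^\top\Lambda^ja|\le\delta_*^{2r}\lambda_*^j$ and $\sqrt n\,\delta_*^{2r}\le\sqrt nD^{-r}\le e^{K/2}$. The last sum is thus at most
$$e^{K/2}\sum_{j>K}(Cc_0)^j\le C'c_0.$$
All bounds are uniform in $\vartheta$. Integrating over $\vartheta$ proves the lemma. ∎

*Proof of Theorem 3.5.* We first modify (10) negligibly so that Assumption 2 holds. The Mehler operator satisfies
$$\mathcal M\sin(u\cdot x)=e^{-(|u|^2-|\Lambda u|^2)/2}\sin(\Lambda u\cdot x).$$
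Its diagonalization by Hermite polynomials shows that $|\mathcal M|^s$ is the Mehler operator of $|\Lambda|^s$.

Write $r_j=m_j+s_j$. The vectors $|\Lambda|^{-r_1}a$ and $|\Lambda|^{-r_2}b$ have squared norm at most $1/2$. Therefore $f_j=\mathcal M^{m_j}g_j$, where $g_j$ is a sine function of amplitude at most $e^{1/4}/4<1/3$, plus the constant $2$ for $f_1$ in Problem I. Moreover, $\||\mathcal M|^{-s_j}g_j\|\le C$. So for each $\delta\in[1/n,1]$ there is a function $h$ with
$$\|g_j-\mathcal Mh\|+\delta\|h\|\le C\delta^{s_j}.$$
By (8), the same holds with $\tilde{\mathcal M}$ in place of $\mathcal M$.

Now replace $f_j$ by $\tilde{\mathcal M}^{m_j}g_j$. In Problem I, set $\pi=1/f_1$ and keep $\pi\mu$ proportional to $\gamma$, normalized so that $\mu$ is a probability measure. The amplitude bound ensures that all probabilities are valid and that $\mu\le2\gamma$. The operator $T$ is a constant in $[1/20,1/8]$ times $\tilde{\mathcal M}$. Hence Assumptions 1 and 2 hold for $B\ge B_0(r_1,r_2)$.

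By (8), this modification changes $\theta$ by $O(n^{-20})$, and the law of the observations by $O(n^{-19})$ in total variation. If $\delta_*^{2r}\ge n^{-1}$, then (11), Lemma 3.8 and Le Cam's two-point bound give a risk of at least
$$c\delta_*^{2r}\asymp(DK^2)^{-r}.$$
Otherwise this term is dominated by $n^{-1/2}$. For the case of equal labels, use the single label $Y+Y'$. Its noise variance is $2-\|f_1+f_2\|^2$, which changes by the same order.

For the term $n^{-1/2}$, take $k=D/n$, $\pi=1$ and labels independent of the positions. Apply the two-point bound to two laws on $\{-1,0,1\}$, with probabilities bounded below and $O(n^{-1/2})$ apart, whose means (Problem I) or variances (Problem II) differ by $cn^{-1/2}$. ∎

## 3.4 Discussion

Formula (3) can contain exponentially many paths, but they need not be enumerated.

**Proposition 3.9 (Computation).** Suppose that Assumption 1 holds, and that either $1/\delta=O(\log n)$ or $\tau$ is at most a small absolute constant. A randomized algorithm computes $\hat\theta$ to within $1/n$, with probability tending to one, in polynomially many arithmetic operations.

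*Proof.* Suppose first that $1/\delta=O(\log n)$. The paths of length $l$ have expected total absolute weight at most $Cn(2/\delta)^l/l!$, so we may truncate at length $O(\log n)$. Colour coding [AYZ95] gives an unbiased estimate of the sum at length $l$ in time $2^l\mathrm{poly}(n)$. This estimate is bounded by $e^{l+1}$ times the total absolute weight, so polynomially many repetitions suffice.

In the remaining case we may assume $D\ge\log n$. With probability tending to one, all degrees are then at most $\Delta=20D$. Let $A$ now denote the adjacency matrix of the retained labeled nodes. Let $Z$ be diagonal with independent entries $2e^{\mathrm i\beta}$, where $\beta$ has density proportional to $1+\cos\beta$ on the circle. Then
$$\mathbb EZ_{ii}=1,\qquad\mathbb EZ_{ii}^j=0\quad(j\ge2).$$
Weighting each visit to $i$ by $Z_{ii}$ thus removes, in expectation, exactly the walks that repeat a vertex. Our path sums are therefore expectations of bilinear forms in $Z\varphi(tAZ)$ and $Z\tilde\varphi(tAZ)$. By the Fourier representation of $\varphi$, Monte Carlo averaging succeeds once we prove
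$$\mathbb E_Z\|e^{\mathrm isAZ}\|_{\mathrm{op}}^2\le n^C\qquad(|s|\le t).$$

For an integer $y\ge1$, let $\eta=y\sqrt\Delta$. Let $z$ lie on the boundary of the rectangle $|\mathrm{Re}\,z|\le n+\eta$, $|\mathrm{Im}\,z|\le\eta$, and put $G=|A|\,|z-A|^{-1}$. On the spectrum of $A$,
$$\frac{|\lambda|}{|z-\lambda|}\le\frac{2|\lambda|}{|z|}+\frac{2\lambda^2}{|z|\eta}.$$
Since $(A^2)_{ii}\le\Delta$, we get $G_{ii}\le4\sqrt\Delta/|z|$. Also $\|G\|_{\mathrm{op}}\le2|z|/\eta$.

Hence $G^{1/2}(Z-I)G^{1/2}$ is a sum of independent centered matrices, whose norms and total matrix variance are at most $C/y$. Apply the matrix Bernstein inequality [T12] on a net of the contour with at most $n^Cy$ points. Except with probability $n^Cye^{-cy}$, this matrix has norm at most $1/2$ on the whole contour.

On that event, write $(z-A)^{-1}A=OG$, with $O$ unitary and commuting with $G$. A Neumann series shows that $z-A-uA(Z-I)$ has an inverse of norm at most $Cn$ for every $u\in[0,1]$. By continuity in $u$, the contour encloses the spectrum of $AZ$. Cauchy's formula gives
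$$\|e^{\mathrm isAZ}\|_{\mathrm{op}}\le n^Cy\,e^{ty\sqrt\Delta}.$$
Since $t\sqrt\Delta\le9\tau$, summing over $y$ proves the required moment bound for small $\tau$. ∎

The proposition covers Theorems 3.2 and 3.4, and Theorem 3.3 at bounded degree. It also gives the rate $n^{-1/2}+D^{-r}$ in polynomial time at every degree.

**Remark 3.10 (Treatment effects and partially linear models).** Applying Problem I to the treated and to the untreated nodes gives the same upper bounds for the average treatment effect. In the setting of Theorem 3.2, with an injective kernel and overlap, replacing $Y$ by $\mathbb I(Y\le y)$ consistently estimates each counterfactual distribution function at bounded degree. The upper bounds also hold for the partially linear coefficient, provided that both conditional means lie in $\mathcal F(r)$ and $\mathbb E\,\mathrm{Var}(Y'\mid X)$ is bounded below.

**Remark 3.11 (What is not settled).** When $\alpha$ is not polynomially small, Theorems 3.3 and 3.5 can differ by a power of $\log n$. For $D<\log^2n$, the lower bound uses kernels whose maximum exceeds $D/n$, so it does not determine the logarithmic factor for the smaller class $k\le D/n$. We have not obtained the full logarithmic gain in polynomial time at unbounded degree. The optimal tuning uses $D$, $\alpha$ and $r$.

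# Conclusion

The variance $1/D$ of neighbour averaging limits its predictions at individual nodes, but inference about the population can be much more accurate. For means under latent selection and for noise covariances, bounded degree suffices for consistency. Degree much larger than $n^{1/(2r)}$ suffices for the precision available with observed positions. In the range covered by (2), estimating the positions cannot improve the worst-case rate of the path estimator. Natural next questions are adaptation to $r$ and the exact logarithmic factor for strongly clustered graphs.

# References

- [A22] E. Auerbach. Identification and estimation of a partially linear regression model using network data. *Econometrica*, 2022.
- [AYZ95] N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM*, 1995.
- [BCL11] P. Bickel, A. Chen, E. Levina. The method of moments and degree distributions for network models. *Ann. Statist.*, 2011.
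- [BFS82] D. Brydges, J. Fröhlich, T. Spencer. The random walk representation of classical spin systems and correlation inequalities. *Comm. Math. Phys.*, 1982.
- [CL11] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- [ET24] N. Egami, E. Tchetgen Tchetgen. Identification and estimation of causal peer effects using double negative controls for unmeasured network confounding. *JRSS B*, 2024.
- [G23] M. Gjorgjevski. The Graphical Nadaraya-Watson estimator on latent position models. arXiv:2303.17229.
- [GKBD24] M. Gjorgjevski, N. Keriven, S. Barthelmé, Y. De Castro. Node regression on latent position random graphs via local averaging. arXiv:2410.21987.
- [HFL25] A. Hayes, M. Fredrickson, K. Levin. Estimating network-mediated causal effects via principal components network regression. *JMLR*, 2025.
- [HS17] S. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.
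- [I25] Improving control over unobservables with network data. arXiv:2511.00612.
- [KV18] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- [LP17] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- [M14] L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.
- [MGT18] W. Miao, Z. Geng, E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.
- [MS23] E. McFowland III, C. Shalizi. Estimating causal peer influence in homophilous social networks by inferring latent locations. *JASA*, 2023.
- [RLTV08] J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 2008.
- [T12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
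- [VWB19] V. Veitch, Y. Wang, D. Blei. Using embeddings to correct for unobserved confounding in networks. *NeurIPS*, 2019.
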